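# A Few Scheduled Events Can Make Reactive Marketing Credible

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of prosocial corporate messaging assume that a firm can commit to how often it will mislead. We ask when fact-checking and the threat of losing its audience can replace that assumption. A patient firm faces short-lived consumers in a finite persuasion game with independent states. All messages and all of an investigator's noisy verdicts are public, and public lotteries are available. We find that the answer depends on how many events the firm can foresee.

With no foresight, every investigator leaves the firm short of the commitment value in some game. Suppose instead that the firm knows, far in advance, its fit with a slowly growing number of scheduled events that form a vanishing share of all events. Then, if its payoff is state independent, any informative investigator lets it approach the commitment value. This holds for all payoffs if and only if the investigator's verdict distributions are linearly independent. If all events are scheduled, the necessary and sufficient condition is only that these distributions be distinct. Here the commitment value is computed with strict consumer incentives, which makes no difference for almost all consumer payoffs.

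## 1 Introduction

Firms are expected to speak about social causes, and consumers cannot easily tell whether they mean what they say. Desai and Liu (2025) model such *reactive marketing* as Bayesian persuasion in the presence of an external investigator. Their firm either lies so rarely that it is believed despite an unfavorable verdict (*self-sufficiency*), or lies more often and relies on a favorable one (*complementarity*).

Both strategies generally require commitment, because a firm with a poor fit must sometimes pass up a message that would have won support. Desai and Liu defend the assumption by appealing to observable message frequencies. They leave dynamics and punishment by consumers to future research. The underlying question concerns persuasion models in general: when does a public record of claims and fact-checks make a sender behave as if it were committed?

Our answer starts from their examples. Some occasions for a message, such as disasters, are surprises. Others, such as Earth Day, are on the calendar, and a firm knows its fit with them long before anyone checks. In a static model this difference is irrelevant. In a repeated game, a few scheduled events can make the messages about all the surprises credible, although the states are independent.

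### 1.1 Overview of Model and Results

A long-lived sender addresses a sequence of short-lived receivers. There are no behavioral types, lying costs, payments or mediators, and nothing is removed from the record. The table shows which investigators let a patient sender approach the commitment value in *every* finite game, with that value computed under strict receiver incentives.

| Events foreseen | Necessary and sufficient condition |
|---|---|
| None | No investigator suffices (Proposition 1) |
| A growing number but a vanishing share, far ahead | Verdict distributions are linearly independent (Proposition 3) |
| All events in a long cycle | Verdict distributions are distinct (Proposition 4) |

The middle row follows from our main result, Proposition 2, which covers any informative investigator. Call a plan *credible* if the sender cannot gain while preserving the joint distribution of messages and verdicts. A sparse calendar sustains every credible plan that gives receivers strict incentives and beats babbling. Conversely, it yields no more than the best credible plan with weak incentives.

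Two constructions drive the results. In the first, scheduled events supply a secret that is checked later. With small probability the secret gives the sender incentives to act like a commitment type, and otherwise the sender is rewarded for resembling that type. In the second, the sender publishes a coded report that the verdicts decode only after most receivers have acted. This allows a noisy yes-or-no fact-check to police any finite number of states.

### 1.2 Relationship with the Literature

We build on Kamenica and Gentzkow (2011). Fudenberg, Kreps and Maskin (1990) and Fudenberg and Levine (1994) showed that a long-lived player facing short-lived players generally cannot reach its commitment payoff. Proposition 1 applies their argument.

The closest paper is Best and Quigley (2024). They establish this obstacle for persuasion with complete records and overcome it by coarsening the record. Working-paper versions also study a "coin and cup," a fresh random number shown to the sender each period and revealed afterwards. Our secret is related to that device. However, it arises within the game, is checked only with noise, and serves for arbitrarily many periods.

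Other foundations use commitment types (Mathevet, Pearce and Stacchetti, 2022; Luo and Wolitzky, 2024) or private lying costs (Pei, 2023). Renault, Solan and Vieille (2013) and Jain (2026) study repeated interaction with the same receiver. Kuvalekar, Lipnowski and Ramos (2022) study short-lived receivers without feedback. Our reward for resemblance borrows the entropy accounting of reputation theory (Fudenberg and Levine, 1992; Gossner, 2011).

Our credibility notion is that of Lin and Liu (2024), with verdicts added to what is observed. Its link to incentive payments is the duality used by Rahman (2012).

Finally, reviewing many decisions together goes back to Radner (1985) and Jackson and Sonnenschein (2007). Le Treust and Tomala (2019) use coding arguments in persuasion. Our coded report uses the binning of Slepian and Wolf (1973) and resembles commitment over noisy channels (Winter, Nascimento and Imai, 2003). The additional requirement here is that it stay unreadable under whatever strategy the sender adopts in equilibrium.

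Section 2 presents the model. Section 3 studies empty and sparse calendars, Section 4 studies full calendars, and Section 5 concludes. Proofs are in the Appendix.

## 2 Model

### 2.1 Sender and Calendar

One event occurs in each period. The sender's fit with it, $\theta_t$, is drawn independently from a full-support prior $\mu$ on a finite set $\Theta$, with $|\Theta|\ge2$.

Time is divided into cycles of $T$ periods. A *calendar* $(T,J)$ lists the scheduled periods $J\subseteq\{1,\dots,T\}$. The sender learns the scheduled states at the start of the cycle, and learns each other state when its event occurs.

A sequence of calendars is *sparse* if $|J|\to\infty$, $|J|/T\to0$, and, for each fixed $j$, the last $j$ scheduled events fall in the final $o(T)$ periods. Evenly spaced events satisfy the last condition, however slowly $|J|$ grows. A sequence is *full* if every event is scheduled and $T\to\infty$.

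### 2.2 Receivers and Investigator

In period $t$ the sender chooses a costless message $m_t$ from a fixed finite set $M$, with $|M|\ge|\Theta|$. The investigator publishes a verdict $s_t$ from a finite set $S$, drawn independently with probability $P(s_t\mid\theta_t)>0$. A new receiver then chooses $a_t$ from a finite set $A$ and earns $u(a_t,\theta_t)$. The sender earns $\pi(a_t,\theta_t)\in[0,1]$.

The vectors $P(\cdot\mid\theta)$ are the *verdict distributions*. The investigator is *informative* if they are not all equal.

### 2.3 Game Structure

After learning the scheduled states, the sender may publish a costless statement from a countably infinite set. At the end of each cycle, players may use a finite public lottery whose odds depend on the record. Everyone observes all past statements, messages, verdicts, actions and lotteries. States are never publicly revealed.

The sender has discount factor $\delta$. Let $V(T,J)$ be the upper limit, as $\delta\to1$, of the supremum of its average discounted payoffs in perfect Bayesian equilibrium. Our lower bounds hold for all $\delta$ close enough to one.

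### 2.4 Plans and Benchmarks

A *plan* consists of a messaging rule $\sigma:\Theta\to\Delta(M)$ and a response $\alpha:M\times S\to\Delta(A)$. It gives the sender a one-period payoff $\Pi(\sigma,\alpha)$ and generates the observable distribution
$$\ell_\sigma(m,s)=\sum_\theta\mu(\theta)\sigma(m\mid\theta)P(s\mid\theta).$$
The plan is:

- *obedient* if $\alpha$ is optimal for the receiver wherever $\ell_\sigma>0$;
- *strict* if it is obedient and those optimal actions are unique;
- *credible* if $\Pi(\sigma',\alpha)\le\Pi(\sigma,\alpha)$ whenever $\ell_{\sigma'}=\ell_\sigma$.

Let $\overline W$ and $\underline W$ be the suprema of $\Pi$ over obedient plans and over strict plans, with $\sup\emptyset=0$. Thus $\overline W$ is the usual commitment value. Define $\overline C$ and $\underline C$ in the same way over credible plans. Let $\Pi^0$ be the best payoff from babbling, that is, from uninformative messages.

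**Lemma 1.** *Every calendar has $V(T,J)\le\overline W$. For given $\mu$, $P$ and $\pi$, we have $\underline W=\overline W$ for Lebesgue-almost every $u$.*

A plan is *sustained* along a sequence of calendars if the following holds for every $\varepsilon>0$. For each late enough calendar and all $\delta$ close enough to one, some equilibrium has a discounted distribution of $(\theta_t,a_t)$ within $\varepsilon$ of the plan's.

Our running example is the *reactive marketing game* of Desai and Liu. Fit, verdicts and actions are binary, and $\pi=a$. The prior probability of a good fit is $\rho_0$. A favorable verdict has probability $p$ under a good fit and $q<p$ under a poor one. Support is optimal at posteriors of at least $\tau=(1-v)/2$, where $v\in[0,1)$ measures self-signaling.

The pre-verdict beliefs needed for complementarity and self-sufficiency are
$$\rho_C=\frac{\tau q}{\tau q+(1-\tau)p},\qquad \rho_S=\frac{\tau(1-q)}{\tau(1-q)+(1-\tau)(1-p)}.$$
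We take $\rho_0<\rho_S$, since support is otherwise automatic. Unlike Desai and Liu, we allow several spoken messages and let every event be checked. Adding their option of unchecked, unsupported silence changes none of the values below for this game.

## 3 Analysis

### 3.1 A Purely Reactive Sender

**Proposition 1 (No Foresight).** *Let $J=\emptyset$.*

*(i) For every $\mu$ and $P$, there are payoffs for which $\sup_TV(T,\emptyset)<\underline W$.*

*(ii) In the reactive marketing game,*
$$V(T,\emptyset)=\begin{cases}\rho_0\,\dfrac{p-q}{1-q}&\text{if }\rho_0<\rho_C,\\[2mm] \rho_0p+(1-\rho_0)q&\text{if }\rho_C\le\rho_0<\rho_S.\end{cases}$$

The first value is reached by complete honesty, backed by occasional punishment after unfavorable verdicts. The second is reached by babbling. However patient it is, a purely reactive firm gains nothing from an intermediate frequency of lying.

The difficulty is that restraint must be rewarded. In the best equilibrium there is no better continuation to offer. Incentives must therefore come from punishments, and these are actually incurred.

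### 3.2 A Few Scheduled Events

**Proposition 2 (Sparse Foresight).** *Let the investigator be informative. Along every sparse sequence of calendars, every strict credible plan with payoff above $\Pi^0$ is sustained, and*
$$\underline C\le\liminf V(T,J)\le\limsup V(T,J)\le\overline C.$$
*Moreover, there is $\lambda<1$, depending only on $\mu$ and $P$, with the following property. For each strict credible plan with payoff $\Pi^*$ there is a constant $c$ such that, when $J$ consists of the last $j\ge1$ periods,*
$$V(T,J)\ge\Pi^*-c\left(\lambda^j+j/T\right).$$

To come within $\varepsilon$ of a given plan's payoff, the sender thus needs to foresee only $O(\log(1/\varepsilon))$ events per cycle.

The equilibrium works as follows. Call the sender *bound* if its fit with the last $j$ scheduled events has a particular rare pattern, and *free* otherwise. Just before those events it declares which it is, and the coming verdicts make a truthful declaration optimal.

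A bound sender faces a large baseline punishment, which is reduced as a reward for restraint. This enforces the plan exactly. It is costly, but it is rarely needed.

A free sender is rewarded in proportion to the growth of the logarithm of the public belief that it is bound. This reward keeps the behavior that receivers expect close to the plan after every history. Since a probability cannot exceed one, the total reward has an upper bound independent of $T$. A small baseline punishment therefore covers it.

Proposition 2 tells us when commitment is fully replaced.

**Proposition 3 (Replacing Commitment).** *Fix $\mu$, $P$ and a sparse sequence of calendars.*

*(i) If the investigator is informative and $\pi$ does not depend on $\theta$, then $\liminf V(T,J)\ge\underline W$.*

*(ii) We have $\liminf V(T,J)\ge\underline W$ for all $A$, $u$ and $\pi$ if and only if the verdict distributions are linearly independent.*

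For the reactive marketing game, let $\overline p=\frac{2-(1-v)q}{3-2q+v}$ be the accuracy threshold of Desai and Liu.

**Corollary 1.** *In the reactive marketing game, along every sparse sequence of calendars,*
$$V(T,J)\to\begin{cases}\rho_0/\rho_S&\text{if }p\le\overline p,\\[1mm] \rho_0p/\tau&\text{if }p>\overline p,\ \rho_0\le\rho_C,\\[1mm] \dfrac{(\rho_S-\rho_0)\rho_Cp/\tau+\rho_0-\rho_C}{\rho_S-\rho_C}&\text{if }p>\overline p,\ \rho_C<\rho_0<\rho_S.\end{cases}$$

The first two values are the self-sufficiency and complementarity profits of Desai and Liu, now obtained without commitment. The third exceeds the profit of their committed firm, which has only one prosocial message. Our firm uses one message that is self-sufficient and another that needs validation.

For example, take their parameters $p=0.9$, $q=0.3$ and $v=0.1$. Sparse foresight raises profit from $0.086$ to $0.200$ at $\rho_0=0.1$, and from $0.600$ to $0.685$ at $\rho_0=0.5$.

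## 4 Sender with a Full Calendar

Linear independence requires at least as many verdicts as states. It fails, for example, when a yes-or-no investigator assesses three levels of fit. The sender can then replace middling causes by a mixture of good and poor ones without changing the verdict frequencies.

Asking the sender to report each state would expose this substitution, but it would also give receivers information that the plan withholds. With enough foresight, the sender can file the report without disclosing it.

**Proposition 4 (Full Foresight).** *Fix $\mu$, $P$ and a full sequence of calendars.*

*(i) If the verdict distributions are pairwise distinct, every strict plan with payoff above $\Pi^0$ is sustained. In particular, $\liminf V(T,J)\ge\underline W$.*

*(ii) If two verdict distributions coincide, there are payoffs with $\underline W>0$ and $V(T,J)=0$ for every calendar.*

The sender announces all of the cycle's messages at once, together with a hash of the states. The hash is just long enough to identify the state sequence once all verdicts are known. Until nearly all have arrived, it tells a receiver almost nothing about the current state.

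## 5 Summary and Conclusions

Foresight and the detail of fact-checking are substitutes in creating credibility. With a sparse calendar, the verdicts must distinguish all mixtures of states if commitment is to be replaced in every game. With a full calendar, they need only distinguish the states themselves. A firm that cares only about support needs just a sparse calendar and an informative investigator.

### Limitations and Future Research

Our results concern what some equilibrium can achieve. Babbling remains an equilibrium, and our constructions require considerable coordination. We also let $\delta\to1$ before lengthening the calendar.

When the verdict distributions are dependent and payoffs depend on the state, we have not shown that $\underline C=\overline C$. Receivers' randomization may matter there. We also leave open whether a fixed number of scheduled events can remove the loss entirely, and what happens when fit is persistent.

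## Appendix: Proofs

We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, with natural logarithms. We use two standard inequalities.

- *Pinsker's inequality:* $\|x-y\|_1^2\le2D(x\|y)$.
- *Hoffman's (1952) bound:* the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation. The constant depends only on the constraint matrix.

In all constructions, an unused message or statement is read as a fixed used one. In a babbling period the message is uninformative and is ignored.

### Proof of Lemma 1

A receiver's pre-verdict beliefs average to $\mu$, and the verdict is independent of the record given the state. Each period's expected payoff is therefore that of an obedient plan with countably many messages. By concavification, $|\Theta|$ messages suffice to do as well. Hence $V\le\overline W$.

For the second claim, take a plan $(\sigma,\alpha)$ attaining $\overline W(u)$, and fix $\varepsilon>0$. Consider the open cone of payoffs $u'$ with $\|u'-u-t\pi\|_\infty<\varepsilon t$ for some $t>0$. If $a$ is optimal for $u$ and $a'$ for $u'$ at the same belief, adding the two optimality inequalities gives $E\pi(a')\ge E\pi(a)-2\varepsilon$. Outside finitely many hyperplanes of $u'$, the best response to $\sigma$ is unique. Thus $\underline W(u')\ge\overline W(u)-2\varepsilon$ almost everywhere in the cone.

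The function $\underline W$ is lower semicontinuous. It is therefore measurable, and approximately continuous at almost every $u$. The cone has positive density at $u$, so at such points $\underline W(u)\ge\overline W(u)-2\varepsilon$ for every $\varepsilon$. ∎

### Fines and keys

A *cycle game with fine $F$* consists of one cycle in which the sender receives $\sum_{t\le T}\delta^{t-1}\pi(a_t,\theta_t)-F$. Here $F\ge0$ is a function of the cycle's public record. Let $\Pi^{g}$ and $\Pi^{n}$ be the expected payoffs gross and net of the fine, divided by $\sum_{t\le T}\delta^{t-1}$.

**Lemma 2.** *Suppose that, for all $\delta$ near one, a cycle game has an equilibrium with $F$ uniformly bounded and $\Pi^n-\Pi^0$ bounded below by a positive constant. Then, for $\delta$ near one, the repeated game has an equilibrium with payoff $\Pi^n$. It repeats the cycle equilibrium, except for a discounted share $(\Pi^g-\Pi^n)/(\Pi^g-\Pi^0)$ of time spent babbling.*

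*Proof.* After each cycle, switch to permanent babbling with probability
$$\frac{(1-\delta)F}{\delta^T(\Pi^n-\Pi^0)},$$
which is at most one for $\delta$ near one. The recursion for the sender's value has the solution $\Pi^n$, and the expected loss from switching is exactly $F$. Past private information is irrelevant to future cycles, so incentives are those of the cycle game. The babbling share follows by writing $\Pi^n$ as an average of $\Pi^g$ and $\Pi^0$. ∎

For an informative investigator, choose $s^\circ$ with $P(s^\circ\mid\cdot)$ nonconstant. Let $p^\circ$ be its maximum, attained on $\Theta^\circ$. The *key* $w\in\Theta^j$ consists of the last $j$ scheduled states. Put
$$Z=\frac{\mathbf 1\{\text{all }j\text{ key verdicts equal }s^\circ\}}{(p^\circ)^j},\qquad \chi(w)=E[Z\mid w].$$
The sender is *bound* if $w\in(\Theta^\circ)^j$, which has probability $\beta_0=\mu(\Theta^\circ)^j$. In that case $\chi(w)=1$. Otherwise it is *free*, and $\chi(w)\le\bar\chi$ for a constant $\bar\chi<1$ independent of $j$. Finally,
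$$E\chi(w)=\lambda^j,\qquad\text{where }\lambda=\sum_\theta\mu(\theta)P(s^\circ\mid\theta)/p^\circ<1.$$

### Proof of Proposition 1

Let actions be binary with $\pi=a$, and fix an equilibrium. Before the sender learns the current state, its optimal continuation value depends only on the public record. Let $\bar V$ be the supremum of these values over on-path records.

At an on-path record, write the expected continuation after an on-path pair $(m,s)$ as $\bar V-(1-\delta)f(m,s)/\delta$, so that $f\ge0$. Let $n(m,s)\le1$ be the probability of support minus $f(m,s)$. Define
$$U(\theta)=\max_m\sum_sP(s\mid\theta)n(m,s),$$
where the maximum is over on-path messages. Every message sent in state $\theta$ attains it. The current value is $\delta\bar V+(1-\delta)EU$, so any uniform bound on $EU$ also bounds $\bar V$. Since $1-n\ge0$,
$$1-U(\theta)\ge\min_s\frac{P(s\mid\theta)}{P(s\mid\theta')}\,\bigl(1-U(\theta')\bigr).\tag{1}$$

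(i) Fix a state $\theta_0$. Let support be optimal only when the posterior probability of $\theta_0$ is at most a small positive threshold. Choose the threshold so that a pre-verdict probability of at least $\mu(\theta_0)$ rules out support after every verdict.

Some on-path message induces such a probability, so $U(\theta_0)\le0$. By (1), $EU$ is bounded away from $1-\mu(\theta_0)$. Full revelation is a strict plan that pays $1-\mu(\theta_0)$.

(ii) Some on-path message induces a belief of at most $\rho_0$, and a poor fit sends it. Thus $U(0)\le0$ if $\rho_0<\rho_C$, and $U(0)\le q$ if $\rho_0<\rho_S$. By (1), $U(1)\le(p-q)/(1-q)$ and $U(1)\le p$, respectively. This proves both upper bounds.

Babbling attains the second. For the first, let the sender report truthfully. Charge $\delta^{t-1}/(1-q)$ whenever a claim of good fit in period $t$ receives an unfavorable verdict. A claim then nets zero under a poor fit and $(p-q)/(1-q)$ under a good one. Apply Lemma 2. ∎

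### Proof of Proposition 2

Fix a strict credible plan $(\sigma^*,\alpha^*)$ with payoff $\Pi^*$, and discard unused messages. Write $y=(m,s)$, $\Pi(\sigma)=\Pi(\sigma,\alpha^*)$ and $\ell^*=\ell_{\sigma^*}$. All entries of $\ell^*$ are positive.

Credibility says that $\sigma^*$ maximizes $\Pi$ subject to $\ell_\sigma=\ell^*$. By linear programming duality, there is a function $g(y)$, normalized by $\ell^*\cdot g=0$, such that
$$\Pi(\sigma)+\ell_\sigma\cdot g\le\Pi^*\quad\text{for all }\sigma.\tag{2}$$
With $G=\|g\|_\infty$, this implies
$$\Pi(\sigma)-\Pi^*\le G\|\ell_\sigma-\ell^*\|_1.\tag{3}$$

**Step 1: One period.** We claim that there is a constant $L$ with the following property. For every large $K$ and every $\beta\in(0,1]$, there is a rule $\sigma_\beta$ such that, writing
$$\bar\sigma=\beta\sigma^*+(1-\beta)\sigma_\beta,\qquad \bar\ell=\ell_{\bar\sigma},\qquad z_\beta(y)=K\log\frac{\ell^*(y)}{\bar\ell(y)},$$

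- (a) $\|\bar\sigma-\sigma^*\|\le L/K$ and $|z_\beta|\le L$;
- (b) $\sigma_\beta$ maximizes $\Pi(\sigma)+\ell_\sigma\cdot z_\beta$, and the maximum equals $\Pi^*+x_\beta$ with $0\le x_\beta\le L$.

For $\beta=1$, take any maximizer of $\Pi$. For $\beta<1$, choose $\sigma_\beta$ to maximize $\Pi(\bar\sigma)-KD(\bar\ell\|\ell^*)$. Comparison with $\sigma^*$, Pinsker's inequality and (3) give
$$\tfrac K2\|\bar\ell-\ell^*\|_1^2\le\Pi(\bar\sigma)-\Pi^*\le G\|\bar\ell-\ell^*\|_1.$$
Hence $\|\bar\ell-\ell^*\|_1\le2G/K$. For large $K$, it follows that $\bar\ell>0$ and that $z_\beta$ is bounded independently of $K$ and $\beta$.

Every point of the polyhedron $\{\sigma:\ell_\sigma=\ell_{\sigma_\beta},\ \Pi(\sigma)\ge\Pi(\sigma_\beta)\}$ is also a maximizer. Replace $\sigma_\beta$ by the one closest to $\sigma^*$. Hoffman's bound and (3) give $\|\sigma_\beta-\sigma^*\|\le\text{const}\cdot\|\ell_{\sigma_\beta}-\ell^*\|_1$. Multiplying by $1-\beta$ proves (a).

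The first-order condition for the maximization is the optimality statement in (b). The rule $\sigma^*$ earns $\Pi^*+KD(\ell^*\|\bar\ell)\ge\Pi^*$ in that problem, so $x_\beta\ge0$. The upper bound on $x_\beta$ follows from the bound on $z_\beta$.

**Step 2: Strategies and fines.** Take $K$ large enough that $\alpha^*$ is a best response to every rule within $L/K$ of $\sigma^*$. Strictness makes this possible.

Call a period *active* if it is unscheduled and precedes the first key event. In an active period, let $\beta$ be the public belief that the sender is bound. A bound sender uses $\sigma^*$, a free sender uses $\sigma_\beta$, and the receiver uses $\alpha^*$.

In the first key period, the message declares whether the sender is bound or free. All other inactive messages are babbling. In key periods, receivers best respond to the prior on $w$, conditioned on the declaration and the key verdicts so far. They use this belief after an unexpected declaration as well.

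In active periods Bayes' rule gives $\beta'=\beta\ell^*(y)/\bar\ell(y)$. Therefore, along *every* record,
$$\sum_{t\text{ active}}z_{\beta_t}(y_t)=K\log\frac{\beta_{\rm end}}{\beta_0}\le K\log\frac1{\beta_0}.\tag{4}$$

Put $c_0=G+2L+3$ and $b=2c_0/(1-\bar\chi)$. Assume that $1+K\log(1/\beta_0)\le T$. Depending on the declaration, the fine is
$$F^{\rm bound}=(b-c_0)T-\sum_{t\text{ active}}\delta^{t-1}g(y_t)$$
or
$$F^{\rm free}=\Bigl[1+K\log\frac1{\beta_0}-\sum_{t\text{ active}}\delta^{t-1}\bigl(z_{\beta_t}(y_t)-x_{\beta_t}\bigr)\Bigr]+bTZ.$$
The first is nonnegative because $b-c_0\ge G$. By (4), the bracket lies in $[0,(2L+1)T]$ for $\delta$ near one, so the second is nonnegative too.

**Step 3: Equilibrium.** The declaration changes payoffs from actions by at most $T$.

- A bound sender expects a fine of at most $(b-c_0+G)T$ if it declares truthfully, and at least $bT$ otherwise.
- A free sender expects at most $(2L+1+b\bar\chi)T$ if it declares truthfully, and at least $(b-c_0-G)T$ otherwise.

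Both differences exceed $T$. Truthful declaration is therefore optimal after every history.

Apart from terms it cannot affect, a bound sender then maximizes the discounted sum of $\pi+g$ over active periods. A free sender maximizes that of $\pi+z_\beta-x_\beta$. By (2) and (b), each summand has maximal expectation $\Pi^*$ after every record, and the prescribed rule attains it. Current messages thus have no effect on the value of later summands. Since $\mu$ has full support, the prescribed rules are optimal state by state.

An active receiver faces the rule $\bar\sigma$, so $\alpha^*$ is optimal by (a). The sender's behavior depends on $w$ only through whether it is bound. The beliefs in key periods therefore agree with Bayes' rule wherever it applies.

**Step 4: Payoffs.** Let $n_0$ be the number of inactive periods. By Step 3, the sender nets $\Pi^*$ in each active period. The remaining part of its expected fine is at most $1+K\log(1/\beta_0)+bT\chi(w)$. Hence
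$$\liminf_{\delta\to1}\Pi^n\ge\Pi^*-\frac{n_0+1+Kj\log(1/\mu(\Theta^\circ))}{T}-b\lambda^j.\tag{5}$$

Suppose $\Pi^*>\Pi^0$. Along a sparse sequence, $n_0/T\to0$ for fixed $j$. Active play is within $O(1/K)$ of the plan. Choose $K$ and $j$ large, and then a late enough calendar. Both $\Pi^g$ and $\Pi^n$ are then close to $\Pi^*$, so Lemma 2 sustains the plan. Since babbling gives $\Pi^0$, we obtain $\liminf V\ge\underline C$.

If $J$ consists of the last $j$ periods, then $n_0=j$, and (5) with fixed $K$ gives the stated rate. When that bound is at most $\Pi^0$, babbling delivers it. When $1+K\log(1/\beta_0)>T$, it is trivial for large $c$.

**Step 5: The upper bound.** This step does not need an informative investigator. Define
$$\Phi(\ell,\alpha)=\max\{\Pi(\sigma,\alpha):\ell_\sigma=\ell\},\qquad\Gamma(\sigma,\alpha)=\Phi(\ell_\sigma,\alpha)-\Pi(\sigma,\alpha).$$
By Hoffman's bound, $\Phi$ is Lipschitz on feasible $\ell$, with a constant $L'$ independent of $\alpha$. Thus $\Gamma$ is continuous, and it vanishes exactly on credible plans.

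Fix an equilibrium and a cycle, and let $\omega$ list the scheduled states. At an unscheduled period with on-path public record $h$, let $\sigma_{h,\omega}$ be the messaging rule conditional on $(h,\omega)$. Let $\sigma_h$ be its average over $\omega$ given $h$, and let $\alpha_h$ be the response. The plan $(\sigma_h,\alpha_h)$ is obedient.

The sender's optimal continuation value depends only on $\omega$ and the public record. It cannot change if the distribution of $y$ is preserved. Hence $(\sigma_{h,\omega},\alpha_h)$ is credible, and
$$\Gamma(\sigma_h,\alpha_h)\le L'\,E\bigl[\|\ell_{\sigma_{h,\omega}}-\ell_{\sigma_h}\|_1\mid h\bigr].$$
The chain rule gives $\sum_{t\notin J}I(\omega;y_t\mid h_t)\le|J|\log|\Theta|$. By the Pinsker and Cauchy–Schwarz inequalities,
$$\frac1T\sum_{t\notin J}E\,\Gamma(\sigma_{h_t},\alpha_{h_t})\le L'\sqrt{\frac{2|J|\log|\Theta|}{T}}\to0.$$

By compactness, for each $\varepsilon>0$ there is $\eta>0$ such that obedient plans with $\Gamma\le\eta$ pay at most $\overline C+\varepsilon$. Markov's inequality and $|J|/T\to0$ now bound the average payoff in every cycle by $\overline C+\varepsilon+o(1)$, uniformly over equilibria. ∎

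### Proof of Proposition 3

If $\pi$ is state independent, $\Pi$ depends on $\sigma$ only through $\ell_\sigma$. If the verdict distributions are linearly independent, $\ell_\sigma$ determines $\sigma$. In either case every plan is credible, and Proposition 2 applies.

For necessity, take $d\ne0$ with $\sum_\theta d(\theta)P(\cdot\mid\theta)=0$. Its entries sum to zero, so $\Theta_+=\{d>0\}$ and $\Theta_-=\{d\le0\}$ are both nonempty.

Let actions be subsets $B\subseteq\Theta$, with $u(B,\theta)=R\,\mathbf 1\{\theta\in B\}-|B|$ for a large $R$. The receiver includes states with posterior above $1/R$ and excludes those below it. If $B\in\{\Theta_+,\Theta_-\}$, the sender earns $1/2$ when $\theta\in B$ and $1$ when $\theta\notin B$. Other actions pay zero. Revealing which of the two sets contains $\theta$ is a strict plan, so $\underline W\ge1/2$.

Suppose an obedient plan sometimes induces $\Theta_+$ after $m$ and $\Theta_-$ after $m'$. For large $R$ we have $m\ne m'$, since verdict likelihood ratios are bounded. Every state in $\Theta_+$ sends $m$, and every state in $\Theta_-$ sends $m'$. For small $\varepsilon$, we can therefore subtract $\varepsilon d(\theta)$ from the probability of $(\theta,m)$ and add it to that of $(\theta,m')$. This preserves $\ell_\sigma$.

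Let $k(\theta)>0$ be the probability of action $\Theta_+$ given $(\theta,m)$. Then $d\cdot k=0$, so the payoff from $m$ rises by $\frac\varepsilon2\sum_{\Theta_+}d(\theta)k(\theta)>0$. The same calculation shows that the payoff from $m'$ rises. The plan is not credible.

A credible obedient plan thus uses at most one of the two rewarded actions. Hence
$$\overline C\le\tfrac12\max\{\mu(\Theta_+),\mu(\Theta_-)\}+|\Theta|/R<\tfrac12.$$
Step 5 of the previous proof completes the argument. ∎

### Proof of Corollary 1

At pre-verdict belief $\rho$, the sender's payoff is zero below $\rho_C$, equals $\rho p+(1-\rho)q$ on $[\rho_C,\rho_S)$, and equals one thereafter. Its value at $\rho_C$ is $\rho_Cp/\tau$.

On $[0,\rho_S]$, the concave envelope joins $(0,0)$ to $(\rho_S,1)$. It has a kink at $\rho_C$ exactly when $p/\tau>1/\rho_S$, which is equivalent to $p>\overline p$. This gives the three formulas for $\overline W$. Slightly raising the nonzero beliefs and adjusting their weights makes the plan strict, so $\underline W=\overline W$. Apply Lemma 1 and Proposition 3.

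If unchecked silence is added, it pays zero, and the upper bounds here and in Proposition 1 apply unchanged. It is unprofitable under babbling. In our other equilibria, permanent babbling deters it when $\delta$ is near one. ∎

### Proof of Proposition 4

(i) Fix a strict plan $(\sigma^*,\alpha^*)$ with payoff $\Pi^*>\Pi^0$, and discard unused messages. Let $\nu$ be its distribution of $(\theta,m,s)$, and put
$$H_0=H_\nu(\theta\mid m,s),\qquad I_0=I_\nu(\theta;s\mid m).$$
Thus $H_\nu(\theta\mid m)=H_0+I_0$.

Fix integers $j$ and $r$. Let $n$ be the largest multiple of $r$ with $n\le T-j$, and divide the first $n$ periods into $r$ equal segments. Bold letters denote sequences over these periods. Limits are taken as $n\to\infty$, with $j$ and $r$ fixed.

We use three standard facts about empirical distributions, or types (Csiszár and Körner, 2011, Chapters 2 and 9).

- There are polynomially many types.
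- Given $\mathbf x$, at most $e^{nH_Q(y\mid x)}$ sequences $\mathbf y$ have joint type $Q$ with it. A memoryless channel $P$ produces one of them with probability at most $e^{-nE_QD(Q(\cdot\mid x)\|P(\cdot\mid x))}$.
- Some set of $e^{nI_\nu(\theta;m)+o(n)}$ message sequences contains, with probability tending to one, a sequence whose joint type with $\boldsymbol\theta$ is within $o(1)$ of $\nu(\theta,m)$.

**Step 1: The code.** Say that $(\boldsymbol\theta,\mathbf m,\mathbf s)$ *matches* if its type on every segment is within $\zeta_n$ of $\nu$. Apply the third fact to each segment. For some $\zeta_n\to0$ and positive $\varepsilon_n\to0$, we obtain a set $\mathcal M$ with $\log|\mathcal M|\le nI_\nu(\theta;m)+o(n)$ and a map $\mathbf m(\boldsymbol\theta)\in\mathcal M$ that yields a match with probability at least $1-\varepsilon_n$.

Let $N=\lceil e^{n(H_0+1/r)}\rceil$. Consider two kinds of subsets $X\subseteq\Theta^n$:

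1. the sequences $\boldsymbol\theta'$ having a given joint type with a given $(\boldsymbol\theta,\mathbf m)$;
2. the sequences $\boldsymbol\theta'$ that take given values on segment $i$, and that match a given $\mathbf m$ and some $\mathbf s$ with given values before segment $i$.

There is a hash $\varphi:\Theta^n\to\{1,\dots,N\}$ such that, for all these sets and every $e$,
$$|X\cap\varphi^{-1}(e)|\le n^2\max\{1,|X|/N\}.\tag{6}$$
Indeed, by the Chernoff bound, a uniformly random function violates any one of these inequalities with probability at most $2^{-n^2}$ for large $n$. There are only $\exp(O(n))$ of them.

**Step 2: The cycle game.** The sender publishes a statement $(\mathbf m,e)\in\mathcal M\times\{1,\dots,N\}$ and then babbles. It *passes* if some $\boldsymbol\theta'\in\varphi^{-1}(e)$ matches $\mathbf m$ and the realized verdicts. Otherwise it pays
$$F=T\bigl(\varepsilon_n^{-1/2}+\varepsilon_n^{-1}Z\bigr).$$
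Take any sequential equilibrium of this finite game. All estimates below are uniform over such equilibria.

The sender can always publish $(\mathbf m(\boldsymbol\theta),\varphi(\boldsymbol\theta))$, and gross payoffs lie in $[0,T]$. Therefore
$$\Pr(\text{fail}\mid w)\le\varepsilon_n+\bigl(\varepsilon_n^{-1/2}+\varepsilon_n^{-1}\chi(w)\bigr)^{-1}.\tag{7}$$
Every sender passes with probability tending to one, and a bound sender fails with probability at most $2\varepsilon_n$.

**Step 3: A passing report is almost true.** Fix any $(\boldsymbol\theta,\mathbf m,e)$. Consider a type $Q$ of $(\theta,\theta',m,s)$ whose $(\theta',m,s)$-marginal is within $\zeta_n$ of $\nu$. Let
$$D_Q=E_Q\,D\bigl(Q(\cdot\mid\theta,\theta',m)\,\|\,P(\cdot\mid\theta)\bigr)\ \ge\ I_Q(\theta';s\mid\theta,m).$$
By (6), the probability of passing through some $\boldsymbol\theta'$ with joint type $Q$ is at most
$$n^2\max\bigl\{1,\ \exp(nH_Q(\theta'\mid\theta,m))/N\bigr\}\exp(-nD_Q).$$
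Now
$$H_Q(\theta'\mid\theta,m)-D_Q\le H_Q(\theta'\mid\theta,m,s)\le H_Q(\theta'\mid m,s)=H_0+o(1).$$
For large $n$, the probability is thus at most $n^2[\exp(-nD_Q)+\exp(-n/(2r))]$. Summing over types shows that, with probability tending to one, every passing $\boldsymbol\theta'$ has $D_Q\le n^{-1/2}$.

The type of the true sequence tends to $\mu$ in probability. In any limit of the remaining types, both $\theta$ and $\theta'$ therefore have distribution $\mu$, and $D_Q=0$. Writing $P_\theta=P(\cdot\mid\theta)$, this gives $P_{\theta'}=E[P_\theta\mid\theta']$. In the Euclidean norm,
$$E\|P_\theta-P_{\theta'}\|^2=E\|P_\theta\|^2-E\|P_{\theta'}\|^2=0.$$
The verdict distributions are distinct, so $\theta=\theta'$ almost surely.

Consequently, with probability tending to one, the sender passes through a sequence $\boldsymbol\theta'$ that differs from $\boldsymbol\theta$ in $o(n)$ places. In particular, the type of $(\boldsymbol\theta,\mathbf m,\mathbf s)$ on each segment tends to $\nu$ in probability.

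**Step 4: The report stays unreadable.** Write $\boldsymbol\theta^i$ for the states on segment $i$, and $\mathbf s^{<i}$ for the verdicts before it. We claim that, whenever $(r-i)I_0\ge H_0+1$,
$$H(\boldsymbol\theta^i\mid\mathbf m,e,\mathbf s^{<i})\ge\tfrac nr\,H_\nu(\theta\mid m)-o(n).\tag{8}$$

Counting the possible statements gives
$$H(\boldsymbol\theta\mid\mathbf m,e)\ge nH(\mu)-\log(|\mathcal M|N)\ge\tfrac nr(rI_0-1)-o(n).$$
By Step 3,
$$I(\boldsymbol\theta;\mathbf s^{<i}\mid\mathbf m,e)\le H(\mathbf s^{<i}\mid\mathbf m)-H(\mathbf s^{<i}\mid\boldsymbol\theta)\le\tfrac nr(i-1)I_0+o(n).$$
Therefore
$$H(\boldsymbol\theta\mid\mathbf m,e,\mathbf s^{<i})\ge\tfrac nr\bigl[(r-i+1)I_0-1\bigr]-o(n).\tag{9}$$

Next, suppose $\boldsymbol\theta^i$ is also known. On the event in Step 3, listing the positions and values at which $\boldsymbol\theta$ and $\boldsymbol\theta'$ differ costs entropy $o(n)$. The complementary event contributes $o(n)$ as well. Given this list, $\boldsymbol\theta'$ determines $\boldsymbol\theta$ and lies in $X\cap\varphi^{-1}(e)$ for a known set $X$ of the second kind. Counting segment by segment,
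$$\log|X|\le\tfrac nr\bigl[(i-1)H_0+(r-i)(H_0+I_0)\bigr]+o(n).$$
By (6) and the condition on $i$,
$$H(\boldsymbol\theta\mid\mathbf m,e,\mathbf s^{<i},\boldsymbol\theta^i)\le\tfrac nr\bigl[(r-i)I_0-H_0-1\bigr]+o(n).\tag{10}$$
Subtracting (10) from (9) proves (8).

If $I_0>0$, this covers all but the last $c_1=\lceil(H_0+1)/I_0\rceil$ segments. If $I_0=0$, distinctness implies $H_\nu(\theta\mid m)=0$. Then (8) holds trivially for every segment, and we set $c_1=0$.

**Step 5: Receivers follow the plan.** Take a segment satisfying (8), and let $h_t$ be the record before verdict $t$. Past actions add no information to the statement and past verdicts. Revealing the segment's earlier states can only reduce entropy, and it makes their verdicts redundant. By the chain rule,
$$\sum_{t\in\text{segment }i}H(\theta_t\mid h_t)\ge H(\boldsymbol\theta^i\mid\mathbf m,e,\mathbf s^{<i}).$$

Draw $t$ uniformly from the segment, and let $m_t$ be the corresponding entry of $\mathbf m$. The distribution of $(\theta_t,m_t)$ tends to $\nu(\theta,m)$, so (8) gives $I(\theta_t;h_t,t\mid m_t)\to0$. By Pinsker's inequality, the receiver's pre-verdict belief differs from $\nu(\cdot\mid m_t)$ by $o(1)$ in probability. By strictness, the receiver chooses $\alpha^*(m_t,s_t)$ with probability tending to one.

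Thus, outside the last $c_1$ segments, the empirical distribution of $(\theta_t,a_t)$ tends in probability to that of the plan.

**Step 6: Fines are small.** Fix a bound key $w^\circ$. Its probability does not depend on $n$, so the convergence in Step 5 also holds conditional on $w^\circ$.

A sender with any key $w$ can imitate the statements made under $w^\circ$. It then obtains the same gross payoff in the first $n$ periods. By (7), its expected fine is at most $T(2\sqrt{\varepsilon_n}+2\chi(w))$. Averaging over $w$ gives
$$\liminf_{\delta\to1}\Pi^n\ge\Pi^*-c_1/r-2\lambda^j-o(1).$$
Step 5 also gives $\limsup_{\delta\to1}\Pi^g\le\Pi^*+c_1/r+o(1)$. Choose $r$ and $j$ large, then $T$ large, and apply Lemma 2.

(ii) Suppose $P_{\theta_1}=P_{\theta_2}$ with $\theta_1\ne\theta_2$. Let support pay the receiver $1$ in state $\theta_1$ and $-R$ otherwise, where $R>\mu(\theta_1)/\mu(\theta_2)$. Let it pay the sender $1$ in state $\theta_2$ and $1/2$ otherwise. No support pays both players zero. Full revelation shows that $\underline W\ge\mu(\theta_1)/2$.

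Fix an equilibrium, and let $k(\theta)$ be the discounted probability of support given state $\theta$. Whenever it learns a state, the sender can privately exchange equal probability masses $\varepsilon$ of $\theta_1$ and $\theta_2$, and then follow its strategy for the exchanged states. The distribution of the record is unchanged, and the sender's payoff changes by $\varepsilon\,(k(\theta_1)-k(\theta_2))/2$. Hence $k(\theta_2)\ge k(\theta_1)$.

Obedience requires
$$\mu(\theta_1)k(\theta_1)\ge R\sum_{\theta\ne\theta_1}\mu(\theta)k(\theta).$$
Together these inequalities force $k\equiv0$. ∎
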